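# The Optimal Approximation Ratio for Entropy Impurity Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $M$ weighted distributions over $N$ classes, the entropy impurity problem asks for a partition into $K$ groups that minimizes the conditional entropy of the class. Let $D=\min\{N,K\}$. The best published polynomial-time ratio is $O(\log^2D)$, and the best published lower bound is APX-hardness. This paper determines the optimal ratio, including its leading constant. We give a deterministic polynomial-time algorithm with ratio $(1+o(1))\log D/\log\log D$ on every input. We then prove that ratio $(1-\varepsilon)\log N/\log\log N$ cannot be achieved for any $\varepsilon>0$, even when $K\ge N$, unless 3-SAT has a randomized algorithm running in time $2^{O(n^{1-\delta})}$ for some $\delta>0$. The same reduction excludes ratio $(\log M)^{1/2-\varepsilon}$.

**Index Terms:** Partition, quantization, entropy impurity, approximation, hardness of approximation.

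## I. Introduction

Splitting a node of a decision tree, clustering words and quantizing the output of a channel all lead to the same task. A set of observations must be divided into a few groups so that the group of an observation leaves little uncertainty about a hidden class. When uncertainty is measured by Shannon entropy, the objective is called the entropy impurity.

Optimal groups are separated by hyperplanes [5], and the case of two classes is solvable in polynomial time [4]. Two groups admit a constant-factor approximation [6]. For equally weighted points, the Kullback–Leibler clustering algorithm of Chaudhuri and McGregor [7] gives ratio $O(\log M)$.

For general inputs, Cicalese, Laber and Murtinho [2] obtained ratio $O(\log^2\min\{N,K\})$, and the problem is APX-hard [3]. Nguyen, Le and Nguyen [1] analyzed the maximum likelihood partition. If $e$ is its probability of correct decoding and $H$ is the binary entropy, their main theorem gives the ratio
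$$R(e)=\frac{H(e)+(1-e)\log(N-1)}{-\log e}.$$
This is below $\log^2N$ under a condition relating $N$ and $e$, but it is unbounded as $e\to1$. For $K<N$ their algorithm examines $\binom NK$ subsets of classes.

The contributions of this paper are twofold:

- We obtain ratio $(1+o(1))\log D/\log\log D$ in polynomial time, with no condition on the input (Theorem 1).
- We prove that the leading constant $1$ is optimal (Theorem 2). We do not assume the Exponential Time Hypothesis or its gap version. We only assume that 3-SAT needs randomized time $2^{n^{1-o(1)}}$, a weaker kind of assumption discussed in [8].

Several ingredients come from earlier work. The algorithm uses the maximum likelihood classes of [1], [2]. It also uses the merging of rare classes and the dynamic programming over nearly pure groups of [2], and a greedy argument in the style of [23].

In the reduction, the use of zero knowledge to obtain a covering instance is due to Feige and Kilian [9]. Our encoding of a formula follows [10], [11], the simulation uses the Fourier argument of the pattern matrix method [13], and the agreement argument adapts [14]. Random constraints and prescribed norms play roles like those they have in [15] and [16]. Codes from number fields go back to [17], [18], and number fields were recently used for extremal constructions [20] and hardness [21].

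Section II formulates the problem and states the results. Section III gives the algorithm, and Section IV analyzes it. Section V proves the lower bound, and Section VI concludes. Auxiliary proofs are in the Appendix.

## II. Problem Formulation

Logarithms are to base 2. The input is an integer $K$ and a rational joint distribution of a class $X\in[N]$ and a data point $Y\in[M]$. A quantizer $Q:[M]\to[K]$ produces $Z=Q(Y)$ and has impurity
$$I_Q=H(X\mid Z).$$
Let $I^*=\min_QI_Q$. A point $y$ has weight $w_y=p(y)$ and posterior $\mathbf p_y=p(\cdot\mid y)$.

A *center* is a nonnegative vector $\mathbf c\in\mathbb R^N$ whose entries sum to at most 1. Put $\mathrm{ce}(\mathbf p,\mathbf c)=\sum_i\mathbf p(i)\log(1/\mathbf c(i))$. By Gibbs' inequality, any centers $\mathbf c_1,\dots,\mathbf c_K$ satisfy
$$I_Q\le\sum_yw_y\,\mathrm{ce}(\mathbf p_y,\mathbf c_{Q(y)}).\tag{1}$$

**Theorem 1 (Approximation guarantee).** A deterministic polynomial-time algorithm finds a quantizer with
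$$I_Q\le(1+o(1))\frac{\log D}{\log\log D}\,I^*,\qquad D=\min\{N,K\}\to\infty.$$
For bounded $D$ the ratio is bounded.

**Theorem 2 (Matching lower bound).** Let $\varepsilon>0$. Suppose that a randomized polynomial-time algorithm achieves either of the ratios
$$(1-\varepsilon)\frac{\log N}{\log\log N}\qquad\text{or}\qquad(\log M)^{1/2-\varepsilon}$$
on all instances with equal weights and $K\ge N\ge N_0$, for some constant $N_0$. Then, for some $\delta>0$, 3-SAT with $n$ clauses has a bounded-error randomized algorithm running in time $2^{O(n^{1-\delta})}$.

## III. Impurity Minimization Algorithm

We may assume that $K\le M$ and that all weights are positive. We may also assume $I^*>0$, since $I^*=0$ holds exactly when every posterior is a point mass and at most $K$ classes occur. After adding classes of probability zero, $N$ exceeds a large constant. Define
$$\lambda=\log N,\quad L=\Big\lceil\frac{\lambda}{\log^3\lambda}\Big\rceil,\quad\rho=\frac\lambda{\log L},\quad\eta=\lambda^{-1/4},\quad\kappa=2^{-\sqrt\lambda},\quad b=\log(6\lambda).$$
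Then $\rho\sim\lambda/\log\lambda$ and $Lb=o(\rho)$.

Let $i_y$ be a most likely class of $y$, and put $\epsilon_y=1-\mathbf p_y(i_y)$. Call $y$ *sharp* if $\epsilon_y\le\eta$. Let $A_y=\{i:\mathbf p_y(i)\ge1/L\}$. Let $\mathcal G$ consist of $0$ and the powers of $1/2$ in $[p_{\min}/2,1/2]$, where $p_{\min}$ is the least positive joint probability.

### A. Prices

The algorithm tries all $K_0,K_1\ge0$ with $K_0+K_1\le K$. It sets $\delta^*=1$ if $K_0\ge1$, and otherwise tries every positive $\delta^*\in\mathcal G$.

The *default price* of $y$ is $\epsilon_y\lambda$ if $y$ is sharp, and $\lambda+\log(3/\delta^*)$ otherwise. A point may instead pay the price of an *offer*. There are two kinds.

- If $K_0\ge1$, a *set offer* is a pair $(A,j)$ with $1\le j\le L$, $|A|\le j$, and $A\subseteq A_{y'}$ for some $y'$. Its size is $2^{-j}/K_0$. Its price to $y$ is $2j+b+(1-\mathbf p_y(A))\lambda$.
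- If $K_1\ge1$, each class $i$ is a *single offer*. Its size is $1/K_1$. Its price to $y$ is $\sqrt\lambda+b+(1-\mathbf p_y(i))\lambda$.

For a family $\mathcal F$ of offers, let $C(\mathcal F)$ be the weighted sum over all points of the least price available, including the default.

A *plan* chooses a set $\mathcal G_i\subseteq\mathcal G$ and a number $\theta_i\in\{0,1/N,\dots,1\}$ for every class $i$, subject to these conditions:

- $\sum_i|\mathcal G_i|\le K-K_0$ and $\sum_i\theta_i\le2K_0$.
- At least $K_1$ of the pairs $(i,\delta)$ with $\delta\in\mathcal G_i$ have $\delta\ge\kappa$.
- If $K_0=0$, at least one of these pairs has $\delta\ge\delta^*$.

Put $\beta_y(\delta)=2\delta+\epsilon_y\log(3/\delta)$, with $0\cdot\infty=0$. The *surcharge* of a sharp point under a plan is
$$\sigma_y=\min\Big\{\min_{\delta\in\mathcal G_{i_y}}\beta_y(\delta),\ \ \log\frac9{\theta_{i_y}},\ \ (1-\epsilon_y)\lambda+\log\frac3{\delta^*}\Big\}.$$

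### B. Algorithm

**Algorithm 1.** Perform the following steps for every $(K_0,K_1,\delta^*)$ that admits a plan, and return the best quantizer found.

**Step 1: Offers.** Start with $\mathcal F=\emptyset$. Repeatedly add the offer with the largest decrease of $C$ per unit size. Stop when no offer decreases $C$ or the total size exceeds $\lambda-1$. Let $\mathcal Y'$ be the set of sharp points whose least price is the default.

**Step 2: Plan.** Find a plan minimizing $\sum_{y\in\mathcal Y'}w_y\sigma_y$.

**Step 3: Centers.** Distribute the chosen set offers among $K_0$ bins so that $\sum2^{-j}\le2\lambda$ in each bin. Distribute the classes with $\theta_i>0$ among the same bins so that $\sum\theta_i\le3$ in each. Both bounds result from always using a least loaded bin. Each bin gives the center
$$\frac{\mathbf 1}{3N}+\sum_{(A,j)}\frac{4^{-j}}{6\lambda}\mathbf 1_A+\sum_i\frac{\theta_i}9\mathbf e_i .$$
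Distribute the chosen single offers among the pairs $(i,\delta)$ of the plan with $\delta\ge\kappa$, at most $2\lambda$ to each. A pair of the plan that receives the set $S$, possibly empty, gives the center
$$(1-\delta)\mathbf e_i+\frac{\delta}{3N}\mathbf 1+\frac\delta{3\lambda}\mathbf 1_S .$$

**Step 4: Assignment.** Send each point to a center of least cross-entropy.

**Time complexity of Algorithm 1.** Since $|A_y|\le L$ and $2^L\le N$, there are polynomially many offers.

For Step 2, fix a class $i$ and a value $\theta_i$. Each $\beta_y$ is convex, so its minimum over $\mathcal G_i$ is attained at one of the two chosen values adjacent to its minimizer. The cost therefore splits over consecutive elements of $\mathcal G_i$. A shortest path computation finds the best $\mathcal G_i$ for given numbers of elements in total, at least $\kappa$, and at least $\delta^*$. A knapsack recursion over the classes combines these tables, with $N\sum\theta_i$ as one more state variable.

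Evaluating costs to relative precision $1/\lambda$ affects only the $o(1)$ term below.

## IV. Approximation Analysis for Entropy

**Theorem 3 (Prices are achievable).** Every run satisfies $I_Q\le C(\mathcal F)+\sum_{y\in\mathcal Y'}w_y\sigma_y$.

*Proof.* Step 3 builds at most $K$ vectors, each of sum at most 1. Reading off their entries gives the following bounds on the cross-entropy of $\mathbf p_y$.

- For the center holding an offer, it is at most the price of that offer.
- For the center of $(i_y,\delta)$, it is at most $\epsilon_y\lambda+\beta_y(\delta)$, since $-\log(1-\delta)\le2\delta$ on $[0,1/2]$.
- For the bin holding class $i_y$, it is at most $\epsilon_y\lambda+\log(9/\theta_{i_y})$.
- Some center has all entries at least $\delta^*/(3N)$. For that center it is at most $\lambda+\log(3/\delta^*)$.

The claim follows from (1). ∎

**Theorem 4 (Ratio in terms of $N$).** Algorithm 1 returns a quantizer with $I_Q\le(1+o(1))\rho I^*$.

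*Proof.* Fix an optimal quantizer. Let group $z$ have weight $W_z$, class distribution $\mathbf c_z$ and entropy $H_z$. Let $i_z$ be its most likely class, and put $\delta_z=1-\mathbf c_z(i_z)$. Then
$$H_z\ge\max\{\delta_z,\ \delta_z\log(1/\delta_z)\},\qquad\sum_{y\in z}w_y\epsilon_y\le\sum_{y\in z}w_y(1-\mathbf p_y(i_z))=W_z\delta_z.\tag{2}$$
In particular, the points of $z$ that are not sharp have weight at most $W_z\delta_z/\eta$.

*A reference solution.* Call $z$ *pure* if $\delta_z<1/L$, and *mixed* otherwise. Let $K_0$ be the number of mixed groups.

For pure $z$, round $\delta_z$ up to $\bar\delta_z\in\mathcal G$, so that $\bar\delta_z\le2\delta_z$, and put $\bar\delta_z$ into $\mathcal G_{i_z}$. Let $K_1$ count the distinct pairs $(i_z,\bar\delta_z)$ with $\bar\delta_z\ge\kappa$. If $K_0=0$, take $\delta^*=\max_z\bar\delta_z$. In all cases $\delta^*\ge\delta_z$, so (2) gives $\delta_z\log(3/\delta^*)\le3H_z$.

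Let $\theta_i$ be the maximum of $\mathbf c_z(i)$ over mixed $z$, rounded up to a multiple of $1/N$, and let $\theta_i=0$ if $K_0=0$. These choices form a plan. Denote its surcharges by $\sigma_y^*$.

For mixed $z$, put $A^z=\{i:\mathbf c_z(i)\ge1/L\}$ and $j_z=\max\{1,|A^z|\}$. Then $j_z\le1+L\delta_z\le2LH_z$. Let $\mathcal F^*$ contain the offers $(A_y\cap A^z,j_z)$ for $y$ in a mixed group $z$, and the single offers $i_z$ for pure $z$ with $\delta_z\ge\kappa$. Its total size is at most 2. We claim that
$$C(\mathcal F^*)+\sum_{y\text{ sharp}}w_y\sigma_y^*\le(1+o(1))\rho\sum_zW_zH_z.\tag{3}$$

*Mixed groups.* Let $f(x)=x\log(1/x)$. For each class $i$,
$$\log L\sum_{y\in z:\ i\notin A_y\cap A^z}w_y\mathbf p_y(i)\le W_zf(\mathbf c_z(i)).$$
For $i\notin A^z$ this holds because $\mathbf c_z(i)<1/L$. For $i\in A^z$, the left side is at most $\sum_{y\in z}w_yf(\mathbf p_y(i))$, and concavity applies.

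Hence the points of $z$ pay at most $W_z(2j_z+b)+\rho W_zH_z$ for their offers. A sharp point has $\sigma_y^*\le4+2\,\mathrm{ce}(\mathbf p_y,\mathbf c_z)$. Since $H_z\ge1/L$, the contribution of $z$ to (3) is at most $(\rho+O(Lb))W_zH_z$.

*Pure groups.* Write $a_y=1-\mathbf p_y(i_z)$. There are four cases.

- A sharp point with $i_y=i_z$ pays at most $a_y\lambda+\beta_y(\bar\delta_z)$. By (2), the $\beta$ terms total at most $7W_zH_z$.
- A sharp point with $i_y\ne i_z$ has $a_y\ge1-\eta$. It pays at most $\lambda+\log(3/\delta^*)$, including its surcharge.
- If $\delta_z\ge\kappa$, a point that is not sharp has $a_y>\eta$. It pays at most $a_y(\lambda+(\sqrt\lambda+b)/\eta)$ for the offer $i_z$.
- If $\delta_z<\kappa$, the points that are not sharp pay in total at most $W_z\delta_z(\lambda+\log(3/\delta^*))/\eta$. This is $O(\lambda^{3/4})W_zH_z$, since $H_z\ge\delta_z\sqrt\lambda$.

The contribution of $z$ is therefore at most $(1+o(1))\lambda W_z\delta_z+O(\lambda^{3/4})W_zH_z$. As $H_z\ge\delta_z\log L$, this proves (3).

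*The greedy step.* For any $\mathcal F$, the decreases of $C$ obtained by adding the members of $\mathcal F^*$ separately sum to at least $C(\mathcal F)-C(\mathcal F^*)$. So while this difference is positive, adding a greedy offer of size $a$ multiplies it by at most $1-a/2$.

By (2), $C(\emptyset)=O(\lambda^2)I^*$. Step 1 therefore ends with
$$C(\mathcal F)\le C(\mathcal F^*)+e^{-(\lambda-1)/2}C(\emptyset)\le C(\mathcal F^*)+I^*.$$
The plan of Step 2 is at least as good on $\mathcal Y'$ as the reference plan. Theorem 3 and (3) finish the proof. ∎

*Proof of Theorem 1.* Let $K\ge2$, $\xi=(\log K)^{-1/2}$ and $N'=\lceil K^{1+\xi}\rceil$. If $N\le N'$, apply Theorem 4. Otherwise, merge all but the $N'$ most probable classes into one class, of probability $P_0$. Call the resulting variable $X'$.

Let $Z^*$ be optimal for $X$, and put $\pi_i=\max_z\mathbf c_z(i)$. Then $\sum_i\pi_i\le K$, so at most $N'$ classes have $\pi_i\ge K^{-\xi}$. Hence
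$$I^*\ge\sum_ip(i)\log(1/\pi_i)\ge P_0\,\xi\log K.$$
Every quantizer consequently satisfies
$$H(X\mid X',Z)\le H(X\mid X')\le H(X\mid X',Z^*)+P_0\log K\le(1+\sqrt{\log K})I^*.$$
We also have $H(X'\mid Z^*)\le I^*$ and $H(X\mid Z)=H(X'\mid Z)+H(X\mid X',Z)$. Applying Theorem 4 to $X'$ gives the result. ∎

**Remark 1.** Algorithm 1 does not have the linear running time of [1] for $K\ge N$. In that range, running both algorithms gives the smaller of $R(e)$ and the ratio of Theorem 1.

## V. Hardness of Approximation

The data points of the hard instance are partial views of a randomized encoding of a satisfying assignment. Views of one encoding form a group of low entropy, and their distribution can be computed without knowing the assignment. If there is no satisfying assignment, every large group has almost maximal entropy.

### A. Parameters and ingredients

The notation of Sections III and IV is no longer used. Fix a power of two $\varepsilon\le1/16$, and put $\delta=\varepsilon/10^4$. It suffices to exclude the ratios $(1-7\varepsilon)\log N/\log\log N$ and $(\log M)^{1/2-\varepsilon}$.

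By the standard linear-size reduction, we may start from a formula $\varphi$ with $n$ variables, each occurring at most three times. All estimates are for large $n$. Choose a prime $q\in[n^\delta,2n^\delta]$ and a power of two $r$ with $r^2q^{2000}\le n<4r^2q^{2000}$. Put
$$v=30,\quad k=15,\quad t=q^7,\quad R=tr,\quad s=rq^{2v},\quad\ell=\lfloor s/100\rfloor,$$
$$m'=\lceil n\log^2n/s\rceil,\quad m=4m',\quad w=t^{4v},\quad T=q^{2000},\quad N=2^{\lfloor R/200\rfloor},\quad\Upsilon=2^{n/q}.$$
The reduction will run in time $\Upsilon^{O(1)}=2^{O(n^{1-\delta})}$.

For the ring of integers $\mathcal O$ of a totally real field of degree $2r$, let $\mathcal O(A)$ be the set of elements whose conjugates all lie in $[-A,A]$. A nonzero element has norm at least 1 in absolute value, so $|\mathcal O(A)|\le(2A+1)^{2r}$. Put $\Delta=2^{\lceil q^{3.6}\rceil}$ and $B=4q\Delta$.

**Theorem 5 (Number field).** In time $\Upsilon$ one can construct a totally real field of degree $2r$ together with:

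(a) a set $\Pi$ of $t$ primes at most $t^2$, including $q$, each of which factors in $\mathcal O$ into $r$ distinct prime ideals of residue degree two;

(b) a set $\mathcal R\subseteq\mathcal O(B)$ of representatives of $\mathcal O/q\mathcal O$ that contains $0,\dots,q-1$.

*Proof.* See Appendix A. ∎

Let $\mathfrak q_1,\dots,\mathfrak q_r$ be the primes above $q$, and identify their residue fields with $\mathbb F_{q^2}$. The $s$ elements of $V=[r]\times\mathbb F_{q^2}^v$ are called *parties*.

**Theorem 6 (Private encoding).** Each party can be given a nonempty set of *legal labels* in $\mathbb F_{q^2}^{m'}$, with a symmetric *compatibility* relation between labels of parties. Both are decidable in polynomial time, and the following hold.

(a) Given two distinct legal labels of one party, at most $s/16$ parties have a label compatible with both.

(b) If $\varphi$ is unsatisfiable, every legal labeling of $V$ has at least $s^2/100$ incompatible ordered pairs.

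(c) If $\varphi$ is satisfiable, there is a distribution $\mathcal W$ on legal labelings with no incompatible pair. Its marginal on any set of at most $\ell$ parties can be sampled in polynomial time from $\varphi$ alone.

*Proof.* See Appendix B. ∎

A *transversal* contains one party $(x,z_x)$ for each $x\in[r]$. Two partial labelings are compatible if every label of one is compatible with every label of the other.

**Theorem 7 (Agreement).** Let $\varphi$ be unsatisfiable. Take three independent random partial labelings, each consisting of legal labels on a uniformly distributed transversal. They are pairwise compatible with probability at most $2^{-r/10^4}$.

*Proof.* See Appendix C. ∎

The $R$ prime ideals above $\Pi$ are called *slots*. A *symbol* is a pair consisting of a slot $\mathfrak p$ and a vector in $(\mathcal O/\mathfrak p)^m$. Put $A_0=B^{500q^3}$. The *word* of $U\in\mathcal O(A_0)^m$ is the set of its $R$ symbols $(\mathfrak p,U\bmod\mathfrak p)$. Taking the norm of a nonzero coordinate of a difference shows that distinct vectors share at most $2r\log(2A_0)=O(q^{6.6}r)<\varepsilon R$ symbols.

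Color every unordered pair of symbols with an independent random bit. The *pattern* of a word lists the colors of its pairs, indexed by pairs of slots.

**Theorem 8 (List bound).** With probability $1-o(1)$, the following holds for every pattern and every set $S$ of at most $2^{R/100}$ symbols. At most $n^R$ words have that pattern and at least $\varepsilon R$ symbols in $S$.

*Proof.* See Appendix D. ∎

### B. Views

An array $\Phi\in(\mathbb F_{q^2}^m)^V$ determines, by interpolation and Chinese remaindering, a polynomial $F$ in $v$ variables. It has individual degrees below $q^2$ and coefficients in $\mathcal R^m$, and
$$F(\xi)\bmod\mathfrak q_x=\Phi_{(x,\ \xi\bmod\mathfrak q_x)}\qquad(\xi\in\mathcal O^v).$$

The *header* of $\Phi$ is $\phi=(\Gamma,\Theta)$. Here $\Gamma$ is the polynomial $\langle F(\xi),F(\xi')\rangle$, where $\langle\cdot,\cdot\rangle$ is the standard bilinear form. The table $\Theta$ records the color of $\{(\mathfrak p,F(\zeta)),(\mathfrak p',F(\zeta'))\}$ for all distinct slots and all $\zeta\in(\mathcal O/\mathfrak p)^v$, $\zeta'\in(\mathcal O/\mathfrak p')^v$. It has at most $R^2w^2$ bits. For $\xi\in\mathcal O^v$, let $\Theta[\xi]$ be the pattern that this table prescribes at the residues of $\xi$.

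Let $\mathcal I=\{0,\dots,q-1\}^k\subseteq\mathcal R^k$. A *chart* is a polynomial map
$$\gamma(y)=\sum_{I\in\mathcal I}\xi_I\prod_{i=1}^k\ \prod_{0\le j<q,\ j\ne I_i}(y_i-j),\qquad\xi_I\in\mathcal R^v.$$
Let $\tau=|\mathcal R|^{vq^k}$ be the number of charts. Each $\gamma(I)$ is $\xi_I$ times an integer prime to $q$. Thus, for a uniform chart, the values $\gamma(I)$ are independent and uniform modulo $q$.

The *view* of $\Phi$ along $\gamma$ is $(\phi,\gamma,F\circ\gamma)$. In every embedding, the absolute values of the coefficients of each coordinate of $F$ or $\gamma$ sum to at most $B^2$. So $F\circ\gamma$ has total degree at most $450q^3$ and coefficients in $\mathcal O(B^{q^3})^m$.

Let $\Omega$ be the set of all triples $e=(\phi,\gamma,u)$ of this format, whether or not they arise from an array. That is, $u$ obeys the degree and coefficient bounds just stated, $\Gamma$ has individual degrees below $q^2$ and coefficients in $\mathcal O(mB^2)$, and $\Theta$ is any table of bits. For $y\in\mathcal R^k$, all coordinates of $u(y)$ and $\gamma(y)$ lie in $\mathcal O(A_0)$. Counting the bits of $\Gamma$, $\Theta$, $\gamma$ and $u$ gives
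$$\log|\Omega|=O\big(rq^{124}+r^2q^{1694}+rq^{16}+mrq^{52}\big)\le n/q.$$

Choose independent uniform matrices $E_\alpha\in\mathbb F_{q^2}^{m'\times m}$ for $\alpha\in V$. They are all surjective with probability $1-o(1)$. At $I\in\mathcal I$, a triple *decodes* to a labeling of a transversal: the party $\alpha=(x,\gamma(I)\bmod\mathfrak q_x)$ receives the label $E_\alpha(u(I)\bmod\mathfrak q_x)$. Call a triple a *valid view* if:

- **(V1)** $\langle u(y),u(y')\rangle=\Gamma(\gamma(y),\gamma(y'))$ for all $y,y'\in\mathcal R^k$;
- **(V2)** the word of $u(y)$ has pattern $\Theta[\gamma(y)]$ for all $y\in\mathcal R^k$;
- **(V3)** all decoded labels are legal and pairwise compatible.

All valid views can be listed in time $\Upsilon^{O(1)}$.

Suppose $\varphi$ is satisfiable. Draw $d\sim\mathcal W$, draw $\Phi$ uniformly subject to $E_\alpha\Phi_\alpha=d_\alpha$ for all $\alpha$, and draw an independent uniform chart. The resulting view is valid. Denote its distribution by $P$.

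**Theorem 9 (Simulation).** In randomized time $\Upsilon^{O(1)}$ one can compute numbers $\tilde P(e)$, $e\in\Omega$, without knowing a satisfying assignment. If $\varphi$ is satisfiable, then with probability $1-o(1)$ they all satisfy $|\tilde P(e)-P(e)|\le\Upsilon^{-3}/4$.

*Proof.* See Appendix E. ∎

### C. Small sets capture few views

To draw a *token* from a view, choose $I\in\mathcal I$, $y\in\mathcal R^k$, a slot $\mathfrak p$ and a tag in $[T]$, independently and uniformly. Output the symbols of $u(I)$ and $u(y)$ at $\mathfrak p$, together with the tag.

Each token has probability at most $1/(RT)$. Since $u(y)\bmod\mathfrak p$ depends only on $y\bmod\mathfrak p$, a view has at most $RTw^2=n^{O(1)}$ possible tokens. Similarly, all views of one array $\Phi$ together have at most $RTw^2$ tokens.

**Theorem 10 (Soundness).** Let $\varphi$ be unsatisfiable, and let the coloring satisfy Theorem 8. Fix a header $\phi$ and a set $S$ of at most $2^{R/100}$ symbols. Say that $S$ *captures* a view if both symbols of its token lie in $S$ with probability at least $2\varepsilon$. Then $S$ captures at most $\tau2^{-R}$ valid views with header $\phi$.

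*Proof.* For $\xi\in\mathcal O^v$, let $\mathcal L(\xi)$ be the set of $U\in\mathcal O(A_0)^m$ that have pattern $\Theta[\xi]$, have at least $\varepsilon R$ symbols in $S$, and satisfy $\langle U,U\rangle=\Gamma(\xi,\xi)$. Then $|\mathcal L(\xi)|\le n^R$.

Consider a captured valid view. Call $y\in\mathcal R^k$ *good* if $u(y)$ has at least $\varepsilon R$ symbols in $S$. At least an $\varepsilon$ fraction of $\mathcal I$, and at least an $\varepsilon$ fraction of $\mathcal R^k$, is good. For good $y$, (V1) and (V2) give $u(y)\in\mathcal L(\gamma(y))$.

*A few values of $u$ determine all its good values.* Let $y$ be good, and let $U\in\mathcal L(\gamma(y))$ differ from $u(y)$. Since $\langle U,U\rangle=\langle u(y),u(y)\rangle$,
$$\langle U-u(y),u(y)\rangle=-\tfrac12\langle U-u(y),U-u(y)\rangle\ne0.$$
The last step uses that the field is real. Thus $y'\mapsto\langle U-u(y),u(y')\rangle$ is a nonzero polynomial. By the Schwartz–Zippel lemma, it vanishes at a random good $y'$ with probability at most $450q^3/(\varepsilon q^{2r})\le2^{-r}$.

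There are at most $q^{2rk}n^R$ pairs $(y,U)$. Put $b=\lceil2t\log n\rceil$. By a union bound, there are good points $y_1,\dots,y_b$ such that none of these polynomials vanishes at all of them. By (V1), for every good $y$ the vector $u(y)$ is then the unique $U\in\mathcal L(\gamma(y))$ with
$$\langle U,u(y_i)\rangle=\Gamma(\gamma(y),\gamma(y_i))\qquad(1\le i\le b).\tag{4}$$

The *signature* of the view consists of the pairs $(\gamma(y_i),u(y_i))$ and the set of good points of $\mathcal I$. By (4), the signature determines a partial function $\Psi$ on $\mathcal O^v$ with $u(y)=\Psi(\gamma(y))$ for all good $y$. The number of signatures is at most
$$2^{q^{15}}\big((2A_0+1)^{2rv}n^R\big)^b=2^{q^{15}+O(q^{14}r\log^2n)}=2^{o(q^{15}r)}.$$

*Counting the views with one signature.* Choose at least $\varepsilon q^{15}/4$ disjoint triples of good points of $\mathcal I$. For a uniform chart, decode $\Psi(\gamma(I))$ at each of these points, replacing undefined or illegal labels by fixed legal ones. This gives independent labelings on uniform transversals.

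If the chart belongs to a view with this signature, then by (V3) each triple is pairwise compatible. By Theorem 7, at most $\tau2^{-\varepsilon q^{15}r/40000}$ charts have this property.

For each such chart, $u$ agrees with $\Psi\circ\gamma$ on at least an $\varepsilon$ fraction of $\mathcal R^k$. Distinct candidates for $u$ agree with each other on at most a $2^{-r}$ fraction. By inclusion–exclusion there are at most $2/\varepsilon$ candidates.

The product of the three counts is $\tau2^{-\Omega(q^{15}r)}\le\tau2^{-R}$. ∎

Let $h$ be a uniformly random function from tokens to $[N]$. Let $\mathbf p_e$ be the distribution of $h$ applied to a token of $e$.

**Theorem 11 (Hashing).** Under the assumptions of Theorem 10, the following holds with probability $1-o(1)$. For every header $\phi$ and every $A\subseteq[N]$ with $|A|\le N^{1-\varepsilon}$, at most $\tau2^{-R}$ valid views with header $\phi$ have $\mathbf p_e(A)\ge3\varepsilon$.

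*Proof.* Suppose that more views do. Choose $e_1,\dots,e_N$ among them in turn. The tokens of the earlier views contain at most $Nn^{O(1)}\le2^{R/100}$ symbols. By Theorem 10, we can choose $e_i$ not captured by those symbols.

With probability more than $\varepsilon$, a token of $e_i$ is then mapped into $A$ and is not a token of an earlier view. So $e_i$ has at least $\varepsilon RT$ such tokens.

A union bound over $A$, the views and these disjoint sets of tokens bounds the probability of this event by
$$\Big[\,2\Upsilon\,\big(n^{O(1)}N^{-\varepsilon}\big)^{\varepsilon RT}\Big]^N.$$
This is $o(1)$, since $RT\log N=\Omega(q^{14}n)$. ∎

### D. Proof of Theorem 2

We build one instance for each header $\phi$ and each integer $M\ge\tau/n$ that does not exceed the number of valid views with that header. Its points are the $M$ such views with the largest $\tilde P$. They have equal weights and posteriors $\mathbf p_e$. Set
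$$K=\lceil nNM/\tau\rceil.$$
Then $N\le K\le2nNM/\tau\le M$. There are $\Upsilon^{O(1)}$ instances, each of size $\Upsilon^{O(1)}$. We condition on the events of probability $1-o(1)$ above.

*The satisfiable case.* Choose a header with $P(\phi)\ge1/\Upsilon$. Let $P_1\ge P_2\ge\cdots$ be the probabilities of its valid views. Since $\sum_{j\le\Upsilon}1/j<n$, some $M$ satisfies $MP_M\ge P(\phi)/n$.

The chart is uniform and independent of the header, so $P_M\le P(\phi)/\tau$ and hence $M\ge\tau/n$. Also $P_M\ge\Upsilon^{-3}$. By Theorem 9, every point $e$ of the instance $(\phi,M)$ has $P(e)\ge P_M/2$.

Draw $K$ independent arrays from the distribution of $\Phi$ conditioned on the header $\phi$. A point $e$ is a view of one given array with probability $\tau P(e)/P(\phi)\ge\tau/(2nM)$. All $K$ arrays therefore miss it with probability at most $\exp(-N/2)<1/M$.

Hence some $K$ arrays cover all the points. Group the points by covering array. Each group is supported on at most $RTw^2=Rq^{3680}$ classes. Since $\log R\ge0.49\log n$,
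$$I^*\le\log R+3680\log q\le(1+\varepsilon)\log\log N.\tag{5}$$

*The unsatisfiable case.* Take any of the instances and any quantizer. For each group $z$, put $A_z=\{i:p(i\mid z)\ge N^{-(1-\varepsilon)}\}$, so that $|A_z|\le N^{1-\varepsilon}$. By Theorem 11, at most $K\tau2^{-R}\le\varepsilon M$ points put mass $3\varepsilon$ or more on the set $A_z$ of their own group. Therefore
$$I_Q\ge(1-\varepsilon)(1-3\varepsilon)(1-\varepsilon)\log N\ge(1-5\varepsilon)\log N.\tag{6}$$

*The decision procedure.* Run the assumed algorithm on every instance, and accept if some output has impurity below the bound (6).

Ratio $(1-7\varepsilon)\log N/\log\log N$ turns (5) into at most $(1-6\varepsilon)\log N$. So does ratio $(\log M)^{1/2-\varepsilon}$, because $\log M\le n$ and $\log N\ge n^{1/2-1001\delta}$. Constant additive precision therefore suffices for the comparison. This decides $\varphi$ with bounded error in time $2^{O(n^{1-\delta})}$. ∎

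## VI. Conclusion

Unless 3-SAT has a randomized $2^{O(n^{1-\delta})}$-time algorithm for some $\delta>0$, the best polynomial-time ratio for entropy impurity is $(1\pm o(1))\log D/\log\log D$. The results concern entropy only and do not change the known guarantees for the Gini index. We leave open whether the ratio can be attained in near-linear time, and whether the lower bound follows from $\mathrm P\ne\mathrm{NP}$.

## Appendix

### A. Proof of Theorem 5

We use the following case of the Golod–Shafarevich criterion with splitting [19]. *Suppose a real quadratic field has at least $5+2\sqrt{t+3}$ ramified primes, and $\Pi$ is a set of $t$ inert primes. Then it has an infinite, totally real, unramified pro-2 extension in which the primes of $\Pi$ split completely.* The bound is of order $\sqrt t$ because inert primes are principal, so they do not reduce the class group.

*Existence.* Let $d_0$ be the product of the first $\lceil5+2\sqrt{t+3}\rceil$ primes other than $q$. Consider $d=d_0(1+d_0(j_0+qj))$ for $1\le j\le t^3$. Choose $j_0\in[q]$ so that $d$ is a nonresidue modulo $q$. Every prime dividing $d_0$ ramifies in $\mathbb Q(\sqrt d)$.

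For each odd prime $p\le t^2$ not dividing $qd_0$, at least a quarter of the values of $j$ make $d$ a nonresidue modulo $p$. There are more than $4t$ such primes. So some $j$ gives $t$ inert primes at most $t^2$, including $q$.

Take a subextension of degree $r$ of the resulting tower. It satisfies (a). Its root discriminant is at most $2\sqrt d=2^{O(\sqrt t\log t)}\le\Delta$.

*Small representatives.* Embed $\mathcal O$ as a lattice in $\mathbb R^{2r}$. We show that every point is within $4\Delta$ of $\mathcal O$ in the supremum norm.

The dual lattice is the inverse different, so its nonzero vectors satisfy $\prod_i|\Delta\omega_i|\ge1$. In particular, a half-open cube of side $1/\Delta$ contains at most one dual vector. Let $\psi$ be the density of a sum of four independent uniform vectors in $[-\Delta,\Delta]^{2r}$. For a nonzero dual vector $\omega$,
$$0\le\hat\psi(\omega)=\prod_i\Big(\frac{\sin2\pi\Delta\omega_i}{2\pi\Delta\omega_i}\Big)^4\le(2\pi)^{-4r}\prod_i\min\{1,(\Delta\omega_i)^{-2}\}.$$
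Summing over cubes gives $\sum_{\omega\ne0}\hat\psi(\omega)\le(2\pi)^{-4r}6^{2r}<1$. By Poisson summation, $\sum_{a\in\mathcal O}\psi(a-x)>0$ for every $x$. This proves the claim, and scaling by $q$ gives (b).

*Construction.* An element of $\mathcal O$ within $4\Delta$ of $(9\Delta,0,\dots,0)$ has one conjugate different from all the others. It therefore generates the field. Its minimal polynomial has coefficients at most $(26\Delta)^{2r}$ in absolute value.

Enumerate all monic integer polynomials of degree $2r$ with this bound, and factor their discriminants by trial division. The ring of integers and the decomposition of small primes can then be computed in polynomial time [22], so each candidate can be tested. Using an LLL-reduced basis, $\mathcal O(A)$ can be listed in time $2^{O(r^2)}A^{O(r)}$. The total time is $2^{O(r^2q^4)}\le\Upsilon$. ∎

### B. Proof of Theorem 6

Let $\mathbb F$ be a prime field of size between $2s$ and $4s$. Identify $V$ with a subset of $\mathbb F$, and let $\mathcal H\subseteq\mathbb F\setminus V$ have $\ell$ elements.

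*A matrix form of $\varphi$.* Divide the variables into groups of size $O(n/\ell)$, indexed by $\mathcal H$. Greedily color the clauses with $O(n/\ell)$ colors so that clauses meeting a common group get different colors. Divide the colors evenly into classes indexed by $\mathcal H$.

Place each occurrence of a variable in the cell (group of the variable, class of the clause). As $n\ge s^2$, each cell receives at most $\mu=O(n/\ell^2)$ occurrences.

Thus $\varphi$ is satisfiable exactly when some $W:\mathcal H^2\to\mathbb F^\mu$ satisfies
$$f_a(W(a,\cdot),W(\cdot,a))=0\qquad(a\in\mathcal H).$$
Here $f_a$ consists of $3\ell\mu$ polynomials of degree at most three. They state that the entries of row $a$ are Boolean, that copies of a variable in row $a$ agree, and that the clauses in column $a$ hold.

Interpolate the coefficients to obtain $f_x$, of degree below $\ell$ in $x$. Regard its value as an element of $(\mathbb F^{3\mu})^{\mathcal H}$. Put $Z(x)=\prod_{a\in\mathcal H}(x-a)$.

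*Labels.* A label of party $i$ consists of two univariate polynomials $\mathrm{row}_i$ and $\mathrm{col}_i$ of degree below $6\ell$, with values in $\mathbb F^\mu\times\mathbb F^{3\mu}$. They are meant to be the restrictions to $x=i$ and to $y=i$ of a bivariate pair $(G_1,G_2)$. The label is legal if these claimed restrictions satisfy
$$f_i(G_1(i,\mathcal H),G_1(\mathcal H,i))=Z(i)\,G_2(i,\mathcal H).\tag{7}$$
Legal labels exist because $Z(i)\ne0$.

Labels of $i$ and $j$ are compatible if $\mathrm{row}_i(j)=\mathrm{col}_j(i)$ and $\mathrm{row}_j(i)=\mathrm{col}_i(j)$. A label has $O((n/s)\log s)$ bits, so it can be encoded in $\mathbb F_{q^2}^{m'}$.

*(a)* Distinct polynomials of degree below $6\ell$ agree on fewer than $s/16$ points.

*(b)* We use the theorem of Polishchuk and Spielman [12]. *Let two $V\times V$ arrays have, respectively, rows and columns of degree at most $d$. Suppose they differ on less than a fraction $\beta^2$ of the entries, where $2\beta s+2d<s$. Then a polynomial of individual degrees at most $d$ agrees with both outside a fraction $2\beta^2$ of the entries.* It applies to vector values by regarding them as elements of an extension field.

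Suppose fewer than $s^2/100$ pairs are incompatible. Apply the theorem with $\beta=1/10$ and $d=6\ell-1$ to obtain $(G_1,G_2)$. A wrong row or column is wrong in at least $0.94s$ places. So at least $0.95s$ parties hold the true restrictions of $(G_1,G_2)$.

Both sides of (7) have degree below $19\ell$ in $i$, so (7) is a polynomial identity. Evaluating it on $\mathcal H$ shows that $W=G_1|_{\mathcal H^2}$ is a solution, and $\varphi$ is satisfiable.

*(c)* Fix a solution $W$. Choose $G_1$ uniformly among polynomials of individual degrees below $2\ell$ that extend $W$. Then
$$(g_a(x))_{a\in\mathcal H}=f_x(G_1(x,\mathcal H),G_1(\mathcal H,x))/Z(x)$$
consists of polynomials of degree below $6\ell$. Choose $G_2$ uniformly, of degree below $6\ell$ in $x$ and below $2\ell$ in $y$, subject to $G_2(x,a)=g_a(x)$ for $a\in\mathcal H$. The restrictions of $(G_1,G_2)$ define $\mathcal W$.

Let $J\subseteq V$ with $|J|\le\ell$. For $a\in\mathcal H$, let $z_a$ have degree below $2\ell$ and equal the indicator of $a$ on $\mathcal H\cup J$. Subtracting $\sum_{a,a'}W(a,a')z_a(x)z_{a'}(y)$ from $G_1$ changes no row or column indexed by $J$. These rows and columns can therefore be sampled with $W=0$.

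They determine $g_a(i)$ for $i\in J$. Interpolate any polynomials $g_a'$ of degree below $6\ell$ with those values. Adding $\sum_a(g_a'(x)-g_a(x))z_a(y)$ to $G_2$ again changes no row or column indexed by $J$. So those of $G_2$ can be sampled using $g'$ in place of $g$. All steps are linear algebra. ∎

### C. Proof of Theorem 7

Call the labelings $\mathbf a_0,\mathbf a_1,\mathbf a_2$. Let $\mathbf b$ be $\mathbf a_1$ or $\mathbf a_2$, chosen by a fair coin. Given $\mathbf a_0$, let $\nu_\alpha(a)$ be the probability that $\mathbf b$ is compatible with $\mathbf a_0$ and gives party $\alpha$ the label $a$.

Choose a legal label $a^*_\alpha$ maximizing $\nu_\alpha$, and put $d_\alpha=\sum_{a\ne a_\alpha^*}\nu_\alpha(a)$. Then
$$d_\alpha^2\le\sum_{a\ne a'}\nu_\alpha(a)\nu_\alpha(a').$$
The right side is the probability that two independent copies of $\mathbf b$ give $\alpha$ different labels and are both compatible with $\mathbf a_0$.

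By Theorem 6(a), this event confines the transversal of $\mathbf a_0$ to a set of density at most $1/16$ determined by the two copies. By the arithmetic–geometric mean inequality, its overall probability is at most $16^{-r}$. Hence $\mathbb E\,d_\alpha\le4^{-r}$. So, except with probability $2s4^{-r}$, if $\mathbf a_1$ and $\mathbf a_2$ are compatible with $\mathbf a_0$ then both are restrictions of $a^*$.

The labeling $a^*$ depends only on $\mathbf a_0$. Consider the fraction of pairs between the other two transversals that are incompatible under $a^*$. By Theorem 6(b), its mean is at least $1/100$. Each of the $2r$ independent choices changes it by at most $1/r$. By McDiarmid's inequality, it is zero with probability at most $\exp(-r/10^4)$.

Finally, $2s4^{-r}+\exp(-r/10^4)\le2^{-r/10^4}$. ∎

### D. Proof of Theorem 8

For a fixed pattern, let $\mathcal T(S)$ be the set of words to be counted, and put $L=|S|$. Call a sequence of words *fresh* if each word contains at least $R^2/20$ pairs of symbols that occur in no earlier word.

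We first show that, with high probability, no $\mathcal T(S)$ contains a fresh sequence of length $j=\lceil200nL/R\rceil$. There are at most $2^{nRL}$ choices of $S$, and at most $2^{R^2}\le2^{nRL}$ patterns. A word is determined by $\varepsilon R$ of its symbols, so there are at most $L^{j\varepsilon R}\le2^{jR^2/400}$ sequences. A given fresh sequence has the prescribed colors with probability at most $2^{-jR^2/20}$.

Since $2nRL\le jR^2/100$, the product is at most $2^{-R^2/30}$. Summing over $L\le2^{R/100}$ gives $o(1)$.

Now take a maximal fresh sequence in $\mathcal T(S)$, and form the graph of all pairs occurring in its words. This graph has at most $200nL$ vertices and degree sum at most $200nLR$. The set $S'$ of vertices of degree above $400nR$ therefore has size at most $L/2$.

By maximality, every word in $\mathcal T(S)$ has fewer than $R^2/20$ pairs outside the graph. So at least $4R/5$ of its symbols each have at least $\varepsilon R$ neighbors within the word. If all these symbols lie in $S'$, the word belongs to $\mathcal T(S')$. Otherwise it is determined by a vertex outside $S'$ and $\varepsilon R$ neighbors of that vertex. Thus
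$$|\mathcal T(S)|\le|\mathcal T(S')|+200nL(400nR)^{\varepsilon R}.$$
Iterating gives $|\mathcal T(S)|\le400nL(400nR)^{\varepsilon R}\le n^R$. ∎

### E. Proof of Theorem 9

Fix the coloring. Let $\pi_e(\Phi)\in[0,1]$ be the probability that the view of $\Phi$ along a uniform chart is $e$. This function does not depend on the matrices $E=(E_\alpha)$. Let $\chi$ be a nontrivial additive character of $\mathbb F_{q^2}$. When all $E_\alpha$ are surjective,
$$g_e(d):=\mathbb E[\pi_e(\Phi)\mid E\Phi=d]=\sum_{\omega\in(\mathbb F_{q^2}^{m'})^V}\hat\pi_e(E^{\mathsf T}\omega)\,\chi(\omega\cdot d),$$
and $P(e)=\mathbb E_{d\sim\mathcal W}\,g_e(d)$.

If $\omega$ has $j$ nonzero blocks, then $E^{\mathsf T}\omega$ is uniform on $q^{2mj}$ frequencies. Parseval's identity and the Cauchy–Schwarz inequality give $\mathbb E_E|\hat\pi_e(E^{\mathsf T}\omega)|\le q^{-mj}$. At most $q^{2m'j}$ vectors $\omega$ have a given support of size $j$, and $m=4m'$.

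Summing over all $e$ and all supports of size above $\ell$ gives expectation at most $\Upsilon2^sq^{-2m'\ell}\le2^{-n}$. By Markov's inequality, with probability $1-o(1)$ deleting these terms changes every value $g_e(d)$ by at most $2^{-n/2}$.

By inclusion–exclusion, the remaining part of $g_e$ equals
$$\sum_{|J|\le\ell}\ \sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\ \mathbb E\big[\pi_e(\Phi)\ \big|\ E_\alpha\Phi_\alpha=d_\alpha\text{ for }\alpha\in J'\big].$$
This sum has at most $3^s\le\Upsilon$ terms. The average of a term over $\mathcal W$ is the probability of seeing $e$ in the following experiment.

1. Sample $d|_{J'}$ by Theorem 6(c).
2. Sample $\Phi$ uniformly subject to the displayed conditions.
3. Compute the view of $\Phi$ along a uniform chart.

The experiment does not use a satisfying assignment. By Hoeffding's inequality, $\Upsilon^{O(1)}$ trials estimate all these probabilities within $\Upsilon^{-4}/8$, with probability $1-o(1)$. Their signed sum is the required $\tilde P(e)$. ∎
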